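# The distortion of random embeddings of $\ell_p^n$, $1<p<2$, into $\ell_1^{(1+\varepsilon)n}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $1<p<2$. We prove that a random matrix with i.i.d. columns, or with i.i.d. rows, typically has distortion at least of order $1/\varepsilon$ as a map from $\ell_p^n$ into $\ell_1^{(1+\varepsilon)n}$, whatever their distribution. For the truncated $p$-stable matrix of Naor and Zvavitch we find the exact order, $\varepsilon^{-1}(\log(e/\varepsilon))^{1/p}$, for large $n$ and $n^{\beta-1}\le\varepsilon\le1$, where $0<\beta<1$ is fixed.

## 1 Introduction

The first embeddings of $\ell_p^n$, $1<p<2$, into $\ell_1^{Cn}$ were found in 1982 by W. B. Johnson and G. Schechtman [J-S1] and in 1983 by G. Pisier [P1]. Both are random matrices with i.i.d. columns. V. Milman and G. Schechtman asked whether the target dimension can be lowered to $(1+\varepsilon)n$ with distortion independent of $n$. In 2001 A. Naor and A. Zvavitch [N-Z] used a matrix with i.i.d. truncated $p$-stable entries to get distortion $(C\log n)^{(1+1/\varepsilon)/q}$, where $1/p+1/q=1$. Johnson and Schechtman [J-S2] answered the question positively in 2003, by another method.

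In 2011 O. Friedland and O. Guédon [F-G1] showed that a matrix with i.i.d. columns can have distortion $C_p^{1/\varepsilon}$. In [F-G2] they lowered the bound to $C_p(\varepsilon^{-1}\log(e/\varepsilon))^{1/q}$, with the optimal power of $\varepsilon$, by stacking the identity matrix on $\varepsilon n$ random rows. They attribute the gain to the smaller amount of randomness. For $p=2$, polynomial bounds for matrices with i.i.d. entries go back to [R] and [A-F-M-S].

Two questions remain. What is the true distortion of the matrix of [N-Z]? Can any of the fully random constructions match [F-G2]? We answer the first and show that the answer to the second is negative.

Let $N=n+k$. For an $N\times n$ matrix $A$ put
$$\|A\|=\max_{\|x\|_p=1}\|Ax\|_1,\qquad m(A)=\min_{\|x\|_p=1}\|Ax\|_1,\qquad \operatorname{dist}(A)=\frac{\|A\|}{m(A)},$$
with $\operatorname{dist}(A)=\infty$ if $m(A)=0$.

**Theorem 1** *For $1<p\le2$ and $0<\delta<1$ there is $c=c(p,\delta)>0$ with the following property. If $k\ge0$ and $A$ is a random $(n+k)\times n$ matrix with i.i.d. columns, or with i.i.d. rows, then with probability at least $1-\delta$*
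$$\operatorname{dist}(A)\ge \frac{cn}{k+1}.$$

The distribution here is arbitrary and may depend on $n$ and $k$. Since $1/q<1$, none of the constructions of [J-S1], [P1], [N-Z], [F-G1] can be tuned to give the optimal power of $\varepsilon$.

Call a symmetric random variable $X$, which may depend on $n$, *$K$-admissible* if its independent copies satisfy
$$K^{-1}\|x\|_p\le \mathbb E\Big|\sum_{j=1}^n x_jX_j\Big|\le K\|x\|_p\qquad(x\in\mathbb R^n).$$

**Theorem 2** *Let $1<p<2$, $K\ge1$ and $0<\delta,\beta<1$. There are $c,C,n_0>0$, depending only on these parameters, such that the following holds for $n\ge n_0$ and $n^\beta\le k\le n$. Let $A$ be an $(n+k)\times n$ matrix whose entries are independent copies of a $K$-admissible variable $X$. Then with probability at least $1-\delta$*
$$\frac{ck}{(\log(en/k))^{1/p}}\le m(A)\le\frac{Ck}{(\log(en/k))^{1/p}} .$$
*If moreover $|X|\le Kn^{1/p}$, then with probability at least $1-\delta$*
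$$c\,\frac nk\Big(\log\frac{en}k\Big)^{1/p}\le\operatorname{dist}(A)\le C\,\frac nk\Big(\log\frac{en}k\Big)^{1/p}.$$

The variable of [N-Z] is a symmetric $p$-stable conditioned to lie in $[-N^{1/p},N^{1/p}]$. For $\|x\|_p=1$ the density of $\sum x_jX_j$ is at most a constant times the stable density ([N-Z], Lemma 2), so Theorem 2 applies with $K=K(p)$. Thus the original matrix already answers the question of Milman and Schechtman, with distortion of exact order $\varepsilon^{-1}(\log(e/\varepsilon))^{1/p}$. In particular Theorem 1 is sharp up to this logarithm in the range of Theorem 2.

The lower bounds on the distortion rest on one observation. Kernels obtained by deleting different blocks of i.i.d. vectors have a large overlap, so the projections onto them add up coherently. This gives the factor $1/\varepsilon$. Using only rows without large entries gains $(\log(1/\varepsilon))^{1/p-1/2}$; columns of this kind play a similar role for singular values in [B-L-X] and [H]. The last factor $(\log(1/\varepsilon))^{1/2}$ comes from a nonlinear change of a Gaussian vector in the range of $A$.

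For the upper bound we follow the distance method of M. Rudelson and R. Vershynin [R-V], with distances measured in $\ell_1$. We combine it with Maurey's empirical method [P2] and with boxes adapted to the lengths of the columns, as in [R-T] and [L].

## 2 The main lemmas

We write $|\cdot|$ for the Euclidean norm and for cardinality, and $g$ for a standard Gaussian vector. All projections are orthogonal. The constants $c,C$ depend only on $p,K,\delta,\beta$. It is enough to prove the theorems with a fixed multiple of $\delta$ in place of $\delta$.

All our conclusions are closed conditions on $A$. We may therefore add to each entry an independent variable uniform on $[-\eta,\eta]$, at the cost of doubling $K$, and let $\eta\to0$ at the end. So we assume that the columns, rows or entries have densities. The kernels they define then have the generic dimension almost surely.

**Lemma 1** *Let $f_1,\dots,f_{2r}$ be i.i.d. random functionals, with a density, on a Euclidean space of dimension $d>r$. Let $P$ and $Q$ project onto the common kernels of the first $r$ and of the last $r$ of them. Then for $t>0$*
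$$\mathbb P\big(\operatorname{tr}PQ<(d-r)^2/d-t\big)\le e^{-t^2/r}.$$

**Proof:** Since $P$ and $Q$ are i.i.d., $\mathbb E\operatorname{tr}PQ=\operatorname{tr}(\mathbb EP)^2\ge(\operatorname{tr}\mathbb EP)^2/d=(d-r)^2/d$. If all the functionals except $f_1$ are fixed, then $P=P_0-vv^T$ with $P_0$ fixed and $|v|\le1$. Hence $\operatorname{tr}PQ$ varies in an interval of length $1$. The same holds for each $f_i$, and the bounded differences inequality [M] applies. ∎

We will often pass to smaller projections $P'\le P$ and $Q'\le Q$. Then
$$\operatorname{tr}P'Q'\ge\operatorname{tr}PQ-\operatorname{tr}(P-P')-\operatorname{tr}(Q-Q').\tag{1}$$

For the rest of this section we are in the setting of Theorem 2. Put $\varepsilon=k/n$ and $L=\log(1/\varepsilon)$. In Lemmas 4–6 we assume that $\varepsilon$ is below a small constant $\varepsilon_0$. Since $n\ge1/\varepsilon$ and $k\ge n^\beta\ge\varepsilon^{-\beta}$, the ratio $k/L$ is then large and $ne^{-ck}$ is small.

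For $0<d<n$ choose $\tau(d)$ with $\mathbb P(|X|>\tau(d))=d/n$.

**Lemma 2** *(i) For $1\le d\le n/2$,*
$$\tau(d)\le C\Big(\frac nd\Big)^{1/p},\quad \mathbb E|X|1_{|X|>\tau(d)}\le C\Big(\frac nd\Big)^{1/p-1},\quad \mathbb EX^21_{|X|\le\tau(d)}\le C\Big(\frac nd\Big)^{2/p-1}.$$
*(ii) For $1\le d\le cn$, $\tau(d)\ge c(n/d)^{1/p}$.*

*(iii) For $n^{-1/p}\le|t|\le c$, $|\mathbb Ee^{itX}|\le e^{-c|t|^p}$.*

**Proof:** (i) Let $s=\lceil n/d\rceil$. By symmetry $\mathbb E\max_{j\le s}|X_j|\le Ks^{1/p}$. Consider the disjoint events that $|X_j|$ alone exceeds $\tau(d)$. Since $(1-d/n)^{s-1}\ge1/4$, they give $s\,\mathbb E|X|1_{|X|>\tau(d)}\le4Ks^{1/p}$. This is the second estimate, and it implies the first. The third follows from $\mathbb EX^21_{|X|\le\tau(d)}=n^{-1}\int_d^n\tau(r)^2dr$.

(ii) Let $a$ be a large constant, $d\le n/(2a^2)$ and $s=\lceil n/(ad)\rceil$. Splitting each $X_j$ at the levels $\tau(a^2d)$ and $\tau(d)$ and using (i),
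$$K^{-1}s^{1/p}\le\mathbb E\Big|\sum_{j\le s}X_j\Big|\le C\big(a^{1/2-1/p}+a^{1/p-1}\big)s^{1/p}+2a\tau(d).$$
For large $a$ the first term is absorbed on the left.

(iii) Take $d=Cn|t|^p\ge1$ so that $\tau(d)\le1/|t|$. By (ii), $\tau(2d)\ge c/|t|$. Thus $c\le|tX|\le1$ with probability at least $d/n$, and $1-\mathbb E\cos tX\ge c|t|^p$. Also $\mathbb E\cos tX\ge1-K|t|\ge0$. ∎

The next lemma shows that random kernels are spread over the coordinates. Let $W$ be a fixed subspace of $\mathbb R^{N'}$, $N'\le2n$. Let $v_1,\dots,v_r\in\mathbb R^{N'}$, where $n/2\le r\le2n$, have independent coordinates distributed as $X$. Suppose $d=\dim W-r\ge1$, and let $P$ project onto $W\cap\{v_1,\dots,v_r\}^\perp$.

**Lemma 3** *Let $y\in\{0,\pm1\}^{N'}$ have support $S$ of size $s\ge1$, and let $1\le D\le cn/s$. There is a random vector $y'$, with each $y_i'$ between $0$ and $y_i$, such that*
$$\mathbb P\Big(|Py'|^2>Cs\,\frac{d+sD}{n}\,D^{2/p-1}\Big)\le e^{-sD},$$
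*and $\mathbb P(y'_i\ne y_i\text{ for all }i\in S')\le e^{-cD|S'|}$ for every $S'\subseteq S$.*

**Proof:** Mark the pair $(i,j)$, $i\in S$, if $\tau(2D)<|v_j(i)|\le\tau(D)$. This has probability $D/n$. Let $J$ be the set of $j$ with exactly one mark, and call its position $i(j)$. By Chernoff's bound, $\mathbb P(|J|>12sD)\le e^{-sD}$.

Condition on the marks and on the $v_j$ with $j\notin J$. Let $P_J\ge P$ project onto $W\cap\{v_j:j\notin J\}^\perp$, which has dimension $d+|J|$. For $j\in J$ put
$$z_j=y_{i(j)}\Big(\frac{v_j}{v_j(i(j))}-e_{i(j)}\Big).$$
These vectors are conditionally independent and symmetric, and $Pz_j=-y_{i(j)}Pe_{i(j)}$.

With conditional probability at least $(1-2/n)^{2n}$, all unmarked coordinates of $v_j$ are bounded by $\tau(1)$. Given this as well, they are independent and symmetric, with variances at most $Cn^{2/p-1}$. By Markov's inequality and Lemma 2(ii), the inequality
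$$|P_Jz_j|^2\le\Lambda:=C(d+|J|)D^{2/p}/n\tag{2}$$
holds with conditional probability at least an absolute constant $c_0>0$.

Let $h=\lceil c_0D/16\rceil$ and go through $J$ in order. Call $j$ *good* if (2) holds and $P_Jz_j$ has a nonpositive scalar product with the sum of the $P_Jz_l$ accepted so far. Accept $j$ if it is good and fewer than $h$ indices $l$ with $i(l)=i(j)$ have been accepted. Put
$$y'=\frac1h\sum_{j\text{ accepted}}y_{i(j)}e_{i(j)}.$$
At most $sh$ indices are accepted, so
$$|Py'|^2\le h^{-2}\Big|\sum_{j\text{ accepted}}P_Jz_j\Big|^2\le s\Lambda/h.$$
This proves the first assertion.

By symmetry, each $j\in J$ is good with probability at least $c_0/2$, given the past. Hence the number of good $j$ with $i(j)\in S'$ stochastically dominates a binomial variable with mean
$$r|S'|\frac Dn\Big(1-\frac Dn\Big)^{s-1}\frac{c_0}2\ge\frac{c_0D|S'|}8.$$
If $y_i'\neq y_i$ on all of $S'$, this number is at most $(h-1)|S'|\le c_0D|S'|/16$. Chernoff's bound gives the second assertion. ∎

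**Corollary 1** *For every $i$ and $D\ge1$,*
$$\mathbb P\big(P_{ii}>C(d+D)D^{2/p-1}/n\big)\le2e^{-cD}.$$
*Consequently $\mathbb EP_{ii}^a\le C_a(d/n)^a$ for every $a\ge1$.*

**Proof:** Take $y=e_i$. For $D>cn$ the estimate is trivial once $C$ is large. The moments follow by integration. ∎

From now on $\Pi$ is the projection of $\mathbb R^N$ onto $\ker A^T$. It has rank $k$, so $\sum_{i,j}\Pi_{ij}^2=k$. We show that almost all of this sum comes from entries much smaller than $\varepsilon$.

**Lemma 4** *Let $\lambda=\varepsilon^{1+\beta/4}$. With probability at least $1-\varepsilon$,*
$$\sum_{|\Pi_{ij}|>\lambda}\Pi_{ij}^2\le\sqrt\varepsilon\,k.\tag{3}$$

**Proof:** Let $D=C_0L$ with $C_0$ large, and $s_0=\lfloor k/(2D)\rfloor$. Let $\omega(s)$ be the maximum of $|\Pi y|$ over $y\in[-1,1]^N$ with at most $s$ nonzero coordinates. It is attained at some $y\in\{0,\pm1\}^N$ with support of size $s$.

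For an integer $s\in[\varepsilon^4n,2s_0]$ there are at most $(4e\varepsilon^{-4})^s$ such vectors. Apply Lemma 3 to each. Outside an event of probability $e^{-sD}+2^se^{-cDs/2}$, we have $|\Pi y'|^2\le Cs\varepsilon L$ and $y-y'$ has fewer than $s/2$ nonzero coordinates. For large $C_0$ a union bound shows that, with probability at least $1-\varepsilon$,
$$\omega(s)\le C\sqrt{s\varepsilon L}+\omega(\lfloor s/2\rfloor)\qquad(\varepsilon^4n\le s\le2s_0).$$
Iterate this, and use $\omega(s)\le\sqrt s$ once $s<\varepsilon^4n$. We get
$$\omega(s)^2\le\kappa s\qquad(\varepsilon^3n\le s\le2s_0),\qquad\text{where }\kappa=C\varepsilon L.\tag{4}$$

Call $y\in\{0,\pm1\}^N$ *bad* if its support has size $s\le s_0$ and $|\Pi y|^2>\kappa s$. Take a maximal family of bad vectors with disjoint supports, and let $\Omega$ be the union of the supports. Then $|\Omega|<\varepsilon^3n$. Otherwise a subfamily has total support of size between $\varepsilon^3n$ and $2s_0$, and averaging over its signed sums contradicts (4).

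Let $i\notin\Omega$. By maximality $\Pi_{ii}\le\kappa$. For $t\le s_0$, let $y$ carry the signs of the $t$ entries $\Pi_{ij}$, $j\notin\Omega$, of largest modulus. Since $y$ is not bad, $\langle\Pi y,\Pi e_i\rangle\le\kappa\sqrt t$. So the $t$-th largest modulus is at most $\kappa/\sqrt t$. Moreover $\kappa/\sqrt{s_0}\le CL^{3/2}\varepsilon^{1+\beta/2}<\lambda$. The sum in (3) is therefore at most
$$2|\Omega|+N\sum_{t\le\kappa^2/\lambda^2}\frac{\kappa^2}t\le C\varepsilon L^3k\le\sqrt\varepsilon\,k.\qquad∎$$

We turn to the estimate behind the lower bound for $m(A)$.

**Lemma 5** *Let $0<\alpha<1$ and $C_1\ge1$. There is $0<\theta\le\alpha/16$ such that the following holds, with $\theta,c,\varepsilon_0$ allowed to depend on $\alpha$ and $C_1$. Let $Q$ be a fixed projection in $\mathbb R^N$ of rank at most $2k$. Suppose that $Q_{ii}\le C_1\varepsilon L^{2/p-1}$ for all $i$, and that $Q_{ii}\ge\varepsilon/8$ for at least $\alpha n/2$ indices. Let $G$ be an $N\times r$ matrix of independent copies of $X$, where $r=\lfloor\theta k\rfloor$. Then with probability at least $1-e^{-ck}$, for all $y$ and $z$,*
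$$QGz=Qy\quad\Longrightarrow\quad\|y\|_1\ge ck(\varepsilon L)^{-1/p}\|z\|_p .$$

**Proof:** We start with a small ball estimate. As $\operatorname{tr}Q\le2k$, at least $\alpha n/4$ indices satisfy $1/8\le Q_{ii}/\varepsilon\le8/\alpha$. Let $\psi(u)=\max(0,1-|u-2|)$. The function $\sum_i\psi(|(Qg)_i|/\sqrt\varepsilon)$ has mean at least $cn$ and is $\sqrt{N/\varepsilon}$-Lipschitz in $g$. By Gaussian concentration, with probability at least $1-e^{-ck}$, at least $cn$ coordinates of $Qg$ have modulus in $[\sqrt\varepsilon,3\sqrt\varepsilon]$.

Fix $z$ with $1/2\le\|z\|_p\le2$ and put $t=\varepsilon^{1/p-1/2}$. The indices $l$ with $|z_l|^p\ge1/k$ contribute at least $1/8$ to $\|z\|_p^p$. For these $l$ and the coordinates $i$ just found, $n^{-1/p}\le t|(Qg)_iz_l|\le6\varepsilon^{1/p}$. By Lemma 2(iii), for every $v\in\mathbb R^N$,
$$\mathbb Ee^{-t^2|Q(Gz-v)|^2/2}=\mathbb E_g\mathbb E_Ge^{it\langle Qg,Gz-v\rangle}\le e^{-2\gamma k},$$
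where $0<\gamma\le1$ does not depend on $\theta$. With $\rho=\sqrt{2\gamma k}/t$ we conclude that
$$\mathbb P\big(|Q(Gz-v)|\le\rho\big)\le e^{-\gamma k}.\tag{5}$$

Next put $a^2=C_1\varepsilon L^{2/p-1}$, $s=\lfloor\theta k/L\rfloor$ and
$$\Delta=\frac{\rho\sqrt s}{2a}\ge ck(\varepsilon L)^{-1/p},\qquad \mathcal K=\{Qy:\|y\|_1\le\Delta\}.$$
The set $\mathcal K$ is the convex hull of the points $\pm\Delta Qe_i$, which have length at most $\Delta a$. Random sampling shows that each point of $\mathcal K$ is within $\Delta a/\sqrt s=\rho/2$ of an average of $s$ of them. There are at most $(5en/s)^s\le e^{2\theta k}$ such averages.

Let $Z$ be the set of $z$ with $1/2\le\|z\|_p\le2$ for which $QGz$ is within $\rho/2$ of $\mathcal K$. By (5) and the formula for the volume of the $\ell_p^r$ ball,
$$\mathbb E\operatorname{vol}(Z)\le e^{(2\theta-\gamma)k}(Cr^{-1/p})^r.\tag{6}$$

Put $w_l=1+|QGe_l|/(n^{1/p-1/2}\sqrt k)$. Splitting the entries at $\tau(1)$, Lemma 2(i) gives
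$$\mathbb E|QGe_l|\le Cn^{1/p-1/2}\sqrt{\operatorname{tr}Q}+Cn^{1/p-1}\sum_i|Qe_i|\le Cn^{1/p-1/2}\sqrt k.$$
Hence $\mathbb E\prod_lw_l\le C^r$.

Suppose now that $QGz_0\in\mathcal K$ for some $z_0$ with $\|z_0\|_p=1$. Let $\eta^2=\theta\gamma/8$, and let $h$ be uniform in the box $|h_l|\le\eta r^{-1/p}/w_l$. Then $\|h\|_p\le1/2$ and
$$\mathbb E_h|QGh|^2\le\eta^2k(n/r)^{2/p-1}\le\rho^2/8 .$$
So $z_0+h\in Z$ for at least half of the box, and $\operatorname{vol}(Z)\prod w_l\ge(\eta r^{-1/p})^r$. Apply Markov's inequality to the square root of the left side, and then Cauchy–Schwarz and (6). The probability that such a $z_0$ exists is at most
$$\big(e^{(2\theta-\gamma)k}(C/\eta)^{\theta k}\big)^{1/2}.$$
This is at most $e^{-\gamma k/4}$ when $\theta$ is small. ∎

The following deterministic lemma produces the factor $\sqrt L$ in the upper bound for $m(A)$.

**Lemma 6** *Let $A$ be injective and satisfy (3). Let $I_1,\dots,I_R$ be disjoint sets of $2k$ rows, where $R\ge\varepsilon^{-7/8}/32$. Let $P_1,\dots,P_R$ be projections in $\mathbb R^n$ of rank at most $k$, with $\operatorname{tr}P_bP_{b'}\ge k/5$ for all $b,b'$. Suppose that $AP_b$ vanishes outside the rows $I_b$ and has Euclidean operator norm at most $\nu$. Then, with $H=\sum_bP_b$,*
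$$m(A)\le\frac{C\nu}{R\sqrt L}\big(\mathbb E\|Hg\|_q^2\big)^{1/2}.$$

**Proof:** The Gaussian vector $u=AHg$ is supported on $I=\bigcup I_b$. Write its covariance as $\nu^2\Gamma$. The block of $\Gamma$ on $I_b\times I_{b'}$ is $\nu^{-2}AP_b(AP_{b'})^T$, which has norm at most $1$ and rank at most $k$. Therefore
$$|\Gamma_{ij}|\le1,\qquad\sum_{i,j}\Gamma_{ij}^2\le R^2k.$$

Let $T^2=\beta L/8$, so that $e^{T^2}=\varepsilon^{-\beta/8}\le k$. Define
$$\xi_i=\nu e^{-T^2\Gamma_{ii}/2}\sinh(Tu_i/\nu),\qquad\zeta=\xi-Tu.$$
The formula for the Gaussian Laplace transform gives $\mathbb E\,\xi_ig=T\,\mathbb E\,u_ig$ and
$$\mathbb E\zeta_i\zeta_j=\nu^2\big(\sinh(T^2\Gamma_{ij})-T^2\Gamma_{ij}\big),\qquad \mathbb E|\xi_i\xi_j|\le\nu^2\cosh(T^2\Gamma_{ij}).$$
For the last inequality we used $|\sinh|\le\cosh$. For $|x|\le1$, both $|\sinh(T^2x)-T^2x|$ and $\cosh(T^2x)-1$ are at most $e^{T^2}x^2$. Hence
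$$\mathbb E\|\xi\|_1^2\le\nu^2\big(|I|^2+e^{T^2}R^2k\big)\le5\nu^2R^2k^2.$$

Since $u$ is in the range of $A$, we have $\Pi\xi=\Pi\zeta$. Split the entries of $\Pi$ at $\lambda$, and use Cauchy–Schwarz and (3):
$$\mathbb E\|\Pi\xi\|_1^2\le N\nu^2e^{T^2}\sum_{i,j}\Gamma_{ij}^2|\Pi_{ij}|\le N\nu^2e^{T^2}\big(\lambda R^2k+\varepsilon^{1/4}Rk\big).$$
As $N\le2k/\varepsilon$, the right side is at most
$$\nu^2R^2k^2\varepsilon^{-\beta/8}\big(2\varepsilon^{\beta/4}+64\varepsilon^{1/8}\big)\le66\nu^2R^2k^2.$$

Let $x=(A^TA)^{-1}A^T\xi$. Then $Ax=\xi-\Pi\xi$, so $(\mathbb E\|Ax\|_1^2)^{1/2}\le C\nu Rk$. The identity for $\mathbb E\,\xi_ig$ gives
$$\mathbb E\langle Hg,x\rangle=T\,\mathbb E|Hg|^2=T\operatorname{tr}H^2\ge TR^2k/5.$$
Finally $m(A)\langle Hg,x\rangle\le\|Hg\|_q\|Ax\|_1$. Taking expectations and using Cauchy–Schwarz proves the lemma. ∎

The last lemma removes the factor $(\log n)^{1/q}$ from the norm estimate of [N-Z].

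**Lemma 7** *If $|X|\le Kn^{1/p}$ and $n\le N\le2n$, then $\mathbb E\|A\|\le Cn$.*

**Proof:** Let $a_i$ be the rows of $A$. By symmetrization, the contraction principle [L-T] and the symmetry of the rows,
$$\mathbb E\|A\|\le KN+C\,\mathbb E\Big\|\sum_ia_i\Big\|_q.$$
Lemma 2(i) and the bound on $X$ give $\mathbb EX^2\le Cn^{2/p-1}$, and hence $\mathbb E|X|^q\le Cn^{q/p-1}$. By Rosenthal's inequality, each coordinate of $\sum a_i$ has $L_q$ norm at most $Cn^{1/p}$. So $\mathbb E\|\sum a_i\|_q\le Cn^{1/q+1/p}=Cn$. ∎

## 3 Proof of the theorems

**Proof of Theorem 1:** We may assume that $n/(k+1)$ is larger than a constant of our choice. Let $M=\lfloor n/\lceil1/\delta\rceil\rfloor$. Let $A'$ consist of $M$ further independent columns, or rows, according to the case. The matrix $A$ contains $\lceil1/\delta\rceil$ independent copies of $A'$ as submatrices. Hence $\|A'\|\le\|A\|$ with probability at least $1-\delta$, and it suffices to prove
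$$m(A)\le C\frac{k+1}n\|A'\|.\tag{7}$$

*I.i.d. rows.* Choose $x$ with $\|x\|_p=1$, depending only on the first $n-1$ rows and orthogonal to them. Split off $h=\lfloor M/(k+1)\rfloor$ groups of $k+1$ rows from $A'$. Given $x$, their contributions to $\|A'x\|_1$ and the number $\|Ax\|_1$ are i.i.d. Therefore
$$\mathbb E\,\frac{\|Ax\|_1}{\|Ax\|_1+\|A'x\|_1}\le\frac1{h+1},$$
and (7) follows from Markov's inequality.

*I.i.d. columns.* Deleting a bounded number of columns does not increase the distortion, so we may assume that $k$ is large. Let $v_j$ be the columns of $A$. Choose $R=\lfloor M/k\rfloor-1$ disjoint sets $J_1,\dots,J_R$ of $k$ columns, and put
$$F=\ker A^T,\qquad F_b=\{v_j:j\notin J_b\}^\perp,\qquad U=\Big\{v_j:j\notin\bigcup_bJ_b\Big\}^\perp.$$
Their dimensions are $k$, $2k$ and $(R+1)k\le M$. Thus $|u|_*=|A'^Tu|$ is almost surely a Euclidean norm on $U$. Projections and Gaussian vectors in $U$ will refer to this norm. Let $P_b$ project onto the orthogonal complement of $F$ in $F_b$.

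For $b\ne b'$, condition on $A'$ and on the columns outside $J_b\cup J_{b'}$. Then $F_b$ and $F_{b'}$ are each cut out of a fixed $3k$-dimensional space by $k$ i.i.d. functionals. Lemma 1 with $t=k/12$ gives $k+\operatorname{tr}P_bP_{b'}\ge5k/4$, except with probability $e^{-k/144}$. So with probability at least $1-\delta$ this holds for at least half of the pairs, and then
$$\sum_{b,b'}\operatorname{tr}P_bP_{b'}\ge R^2k/8.$$

For $j\in J_b$ put $\chi_j=\sup\{\langle v_j,u\rangle^2:u\in F_b,\ |u|_*=1\}$. Consider on $F_b$ the Euclidean norm whose square is $|u|_*^2+\langle v_j,u\rangle^2$. The squared norms of the $M+1$ functionals defining it add up to $2k$, and that of $v_j$ is $\chi_j/(1+\chi_j)$. These functionals are i.i.d. given $F_b$. Therefore
$$\mathbb E\frac{\chi_j}{1+\chi_j}=\frac{2k}{M+1}.$$
Call $j$ *large* if $\chi_j>160k/(\delta M)$. This has probability at most $\delta/40$. So with probability at least $1-\delta$ there are at most $Rk/40$ large indices.

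Let $P_b'$ project onto the part of the range of $P_b$ on which the large $v_j$, $j\in J_b$, vanish. Put $u=\sum_bP_b'g$. By (1),
$$\mathbb E_g|u|_*^2\ge R^2k/8-R^2k/20\ge R^2k/20.$$
For $j\in J_b$, the variable $\langle v_j,u\rangle=\langle v_j,P_b'g\rangle$ is Gaussian with variance at most $Ck/M$. For all other $j$ it is zero. Hence $\mathbb E_g\|A^Tu\|_q^2\le CM^{2/q-1}k$. It follows that there is a nonzero $u\in U$, orthogonal to $F$ for $|\cdot|_*$, with
$$\|A^Tu\|_q\le CM^{1/q-1/2}|u|_*/R.$$

By the Hahn–Banach theorem there is $u'\in u+F$ with $\|u'\|_\infty\le\|A^Tu\|_q/m(A)$. Since $q\ge2$,
$$|u|_*\le|u'|_*\le M^{1/2-1/q}\|A'\|\,\|u'\|_\infty\le\frac{C\|A'\|}{R\,m(A)}|u|_*.$$
This is (7). ∎

**Proof of Theorem 2:** By Lemma 2(ii), $\|A\|\ge\|Ae_1\|_1\ge cn$ with probability at least $1-e^{-cn}$. In view of Lemma 7, only the estimates of $m(A)$ remain.

We may assume $\varepsilon\le\varepsilon_0$. For larger $\varepsilon$, the lower estimate follows by deleting rows, and the upper one from $\mathbb E\|Ae_1\|_1\le KN$.

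*The lower estimate.* By Corollary 1, $\sum_i\Pi_{ii}^2\le C\varepsilon^2n$ with probability at least $1-\delta$. The diagonal entries below $\varepsilon/4$ contribute at most $k/2$ to $\operatorname{tr}\Pi=k$. By Cauchy–Schwarz, on this event at least $\alpha n$ indices have $\Pi_{ii}\ge\varepsilon/4$, for a constant $\alpha>0$.

For a set $J$ of at most $k$ columns, let $\Pi^J\ge\Pi$ project onto the orthogonal complement of the other columns. Its rank is at most $2k$. Corollary 1, with $D$ a large multiple of $L$, gives a constant $C_1$ such that
$$\mathbb P\big(\Pi^J_{ii}>C_1\varepsilon L^{2/p-1}\big)\le\varepsilon^4.$$
Take $\theta$ from Lemma 5, and cover the columns by at most $3/(\theta\varepsilon)$ sets $J$ of size $\lfloor\theta k\rfloor$. With probability at least $1-6\varepsilon^2/\theta^2$, each $\Pi^J$ has at most $\theta k$ diagonal entries above $C_1\varepsilon L^{2/p-1}$.

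Let $Q^J$ project onto the vectors in the range of $\Pi^J$ which vanish at those coordinates. Then $Q^J_{ii}\le C_1\varepsilon L^{2/p-1}$ for all $i$, and $\operatorname{tr}(\Pi^J-Q^J)\le\theta k$. Hence $Q^J_{ii}\ge\varepsilon/8$ for at least $(\alpha-8\theta)n\ge\alpha n/2$ indices. So on the two events above, every $Q^J$ satisfies the hypotheses of Lemma 5.

The projection $Q^J$ is independent of the submatrix $A_J$ formed by the columns in $J$. Hence the probability that some $Q^J$ satisfies the hypotheses of Lemma 5 while its conclusion fails for $G=A_J$ is at most $ne^{-ck}$. Exclude this event too.

Let $x\in\mathbb R^n$. For some $J$, its restriction satisfies $\|x_J\|_p\ge c\varepsilon^{1/p}\|x\|_p$. Since $Q^JA_Jx_J=Q^JAx$, we get
$$\|Ax\|_1\ge ck(\varepsilon L)^{-1/p}\|x_J\|_p\ge ckL^{-1/p}\|x\|_p.$$

*The upper estimate.* Call a row *light* if all its entries are bounded by $\tau(L/8)$. This has probability $(1-L/(8n))^n\ge\varepsilon^{1/8}/2$. Fix $R=\lfloor\varepsilon^{-7/8}/16\rfloor$ disjoint groups $G_1,\dots,G_R$ of $\lfloor n/R\rfloor$ rows. The expected number of light rows in a group is at least $4k$. So with probability at least $1-ne^{-ck}$, every group has at least $2k$ of them.

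Let $I_b$ consist of the first $2k$ light rows of $G_b$, or of its first $2k$ rows if there are too few light ones. Let $P_b$ project onto the common kernel of the rows outside $I_b$. It has rank $k$, and $AP_b$ vanishes outside $I_b$.

Condition on the rows in $G_b$ and apply Corollary 1 to the other rows, taking for $W$ the common kernel of the rows in $G_b\setminus I_b$. We get $\mathbb E(P_b)_{jj}^{q/2}\le C\varepsilon^{q/2}$. Therefore, with probability at least $1-\delta$,
$$\sum_b\Big(\sum_j(P_b)_{jj}^{q/2}\Big)^{1/q}\le CRn^{1/q}\sqrt\varepsilon.\tag{8}$$

Now condition instead on the set of light rows, assuming that each group has enough of them. The rows are still independent. The light ones are i.i.d., with independent symmetric entries of variance $\sigma^2\le C(n/L)^{2/p-1}$.

For $b\ne b'$, the rows outside $I_b\cup I_{b'}$ have a common kernel of dimension $3k$. Apply Lemma 1 in this kernel, with $r=2k$ and $t=k/12$. With probability at least $1-n^2e^{-k/288}$,
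$$\operatorname{tr}P_bP_{b'}\ge k/4\qquad\text{for all }b,b'.$$

The rows $a_i$, $i\in I_b$, are independent of $P_b$, and $\mathbb E(|P_ba_i|^2\mid P_b)=\sigma^2k$. By the inequalities of Markov and Chernoff, with probability at least $1-ne^{-ck}$, each $I_b$ contains at most $k/100$ rows with $|P_ba_i|^2>400\sigma^2k$. The remaining rows of $AP_b$ form a matrix of squared Hilbert–Schmidt norm at most $800\sigma^2k^2$. At most $k/100$ of its singular values exceed $\nu=300\sigma\sqrt k$.

Let $P_b'$ project onto the vectors in the range of $P_b$ that are orthogonal to the exceptional rows and to the right singular vectors for these singular values. Then $AP_b'$ has Euclidean operator norm at most $\nu$, and $\operatorname{tr}(P_b-P_b')\le k/50$. By (1), $\operatorname{tr}P_b'P_{b'}'\ge k/5$.

Put $H=\sum_bP_b'$. Since $(P_b')_{jj}\le(P_b)_{jj}$, (8) gives $(\mathbb E_g\|Hg\|_q^2)^{1/2}\le CRn^{1/q}\sqrt\varepsilon$. On the event of Lemma 4, Lemma 6 applies to the $P_b'$ and yields
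$$m(A)\le\frac{C}{\sqrt L}\Big(\frac nL\Big)^{1/p-1/2}\sqrt k\;n^{1/q}\sqrt{\frac kn}=\frac{Ck}{L^{1/p}}.\qquad∎$$

## 4 Remarks

For the matrix of [N-Z] there is a short proof of a weaker bound, valid for all $0\le k\le n$. The ratio $\|Ax\|_1/\|x\|_p$ is smallest at a vertex of the polytope $\{\|Ax\|_1\le1\}$, and such a vertex is orthogonal to $n-1$ rows. For a fixed choice of these rows, the other $k+1$ rows are independent of their normal vector. Lemmas 1 and 2 of [N-Z] then give
$$\mathbb P(m(A)<t)\le\binom N{k+1}\frac{(Ct)^{k+1}}{(k+1)!}\le\Big(\frac{C'nt}{(k+1)^2}\Big)^{k+1}.$$
Together with Lemma 7, this shows that $\operatorname{dist}(A)\le C(n/(k+1))^2$ with probability at least $1-\delta$.

The proof of Theorem 1 for columns does not use the norm of the target space. It applies to maps from $\ell_p^n$ into any normed space of dimension $n+k$. Likewise, the proof for rows applies to any norm on the domain.

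Our lower bounds concern the operator $A$. The upper bound of Theorem 2 passes to the Banach–Mazur distance between $\ell_p^n$ and the range of $A$, but we do not determine the order of that distance.

Finally, the constants in Theorem 2 depend on $K$. A distribution of the entries for which $K$ grows as $\varepsilon\to0$ is still subject to Theorem 1, so it can save at most the factor $(\log(e/\varepsilon))^{1/p}$. We do not know whether it can save an unbounded factor.
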